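\documentclass[11pt]{article}
\usepackage{fullpage,framed}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Poi}{\mathbf{Poi}}
\newcommand{\tv}{\operatorname{d}_{\mathrm{TV}}}
\newcommand{\Ren}{\operatorname{R}}
\newcommand{\EMD}{\operatorname{EMD}}
\newcommand{\accept}{\mathsf{accept}}
\newcommand{\reject}{\mathsf{reject}}
\newcommand{\hp}{\hat p}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1}}

\title{Optimal Private Distribution Testing for Every Advice\\ and Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aliakbarpour, Burudgunte, Canonne, and Rubinfeld (2025) showed that a public but untrusted prediction of the data distribution can lower the cost of differentially private closeness testing. Their bounds match up to logarithmic factors, for constant error probability, pure privacy, and the least helpful prediction.

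We determine this worst-case sample complexity up to constant factors, including its dependence on the error probability, under both pure and approximate privacy. This follows from a stronger result: an explicit formula that characterizes the sample complexity for \emph{each} prediction, up to constant factors in the number of samples and in the distance parameter. For many predictions it is far below the worst case. The same formula gives instance-optimal bounds for private identity testing.
\end{abstract}

\section{Introduction}

An analyst who compares two sensitive datasets often has a rough idea of what one of them looks like, perhaps from an earlier survey or a public model. Differential privacy (DP)~\cite{DMNS06} makes sensitive samples expensive, so this knowledge is worth using. It may also be wrong, and the conclusion of the test should not depend on it.

Augmented testing~\cite{AIRS24} models this situation. The tester receives an advice distribution $\hp$, together with a claim that $\hp$ is within total variation distance $\alpha$ of the unknown distribution $p$. It may decline to answer if the claim is false, but it must avoid wrong answers in every case. Aliakbarpour, Burudgunte, Canonne, and Rubinfeld~\cite{ABCR25} added privacy to the model. Their main algorithm is a $\xi$-DP tester that distinguishes $p=q$ from $\tv(p,q)>\eps$, for two unknown distributions over $[n]$, with constant error probability and
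\begin{equation}\label{eq:old}
\tilde O\left(\frac{n^{2/3}\alpha^{1/3}}{\eps^{4/3}}+\frac{\sqrt n}{\eps^2}+\frac{\sqrt n}{\eps\sqrt\xi}+\frac{n^{1/3}}{\eps^{4/3}\xi^{2/3}}+\frac1{\eps\xi}\right)
\end{equation}
samples. Their lower bound is smaller by a factor of up to $\log^2n$.

Besides this gap, the bound has two limitations. Reducing the error probability to $\delta$ by repetition multiplies every term by $\log(1/\delta)$. More importantly, \eqref{eq:old} depends on how accurate the advice claims to be, but not on what the advice says. A prediction concentrated on a hundred elements is charged as much as one spread over the whole domain. We therefore ask:
\begin{framed}\centering\itshape
For the particular advice at hand, how many private samples are needed\\ to reach a given level of confidence?
\end{framed}

\subsection{Related work}

Without privacy, the worst-case complexity of augmented identity and closeness testing at constant error is due to~\cite{AIRS24}, and that of augmented independence testing to~\cite{AAS26}. Without advice, private identity and closeness testing at constant error were settled in~\cite{ASZ18,Zha21}, including under approximate DP. With neither privacy nor advice, the optimal dependence on $\delta$ was found in~\cite{DGPP18,DGKPP21}. To our knowledge, \eqref{eq:old} is the best previous bound for private augmented closeness testing.

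Our tester is built on the closeness statistic of Diakonikolas, Gouleakis, Kane, Peebles, and Price~\cite{DGKPP21}, whose low sensitivity was exploited by H.~Zhang~\cite{Zha21}. Kim~\cite{Kim26} recently showed that the privatized statistic avoids the $n^{2/3}$ term when all probabilities are promised to be $O(1/n)$. In our setting there is no promise, and even accurate advice allows mass $\alpha$ to sit on unknown heavy elements.

Valiant and Valiant~\cite{VV17} introduced instance-optimal identity testing, and characterized its cost by a truncated $2/3$-quasinorm of the reference distribution, up to a constant factor in $\eps$. We use their truncation and their notion of optimality. For non-private identity testing, the slack in $\eps$ has since been removed; X.~Zhang~\cite{Zha26} does so at every confidence level and surveys the preceding work. Distribution-dependent bounds are also known for non-private closeness testing without advice, up to logarithmic factors~\cite{DK16,LCS22}, and for identity testing under local privacy~\cite{BB20}. We know of no earlier instance-optimal bounds for augmented closeness testing, even without privacy, or for identity testing under central DP.

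\subsection{Our results}

We consider $(\xi,\beta)$-DP testers with error probability $\delta\le1/4$. These three parameters enter only through
\begin{equation}\label{eq:LB}
L:=\ln\frac1\delta\qquad\text{and}\qquad B:=L+\frac1\xi\min\Big\{L,\ \ln\Big(1+\frac\xi\beta\Big)\Big\}.
\end{equation}
For pure DP ($\beta=0$) with $\xi\le1$ we have $B=\Theta(L/\xi)$. Without privacy ($\xi=\infty$) we set $B=L$.

\begin{theorem}[Informal version of Corollary~\ref{cor:tight}(a)]\label{thm:inf-worst}
For $\eps\le1/80$, the sample complexity of private augmented closeness testing, in the worst case over the advice, is
\begin{equation}\label{eq:worst}
\Theta\left(\frac{n^{2/3}(\alpha L)^{1/3}}{\eps^{4/3}}+\frac{\sqrt{nL}+L}{\eps^2}+\frac{\sqrt{nB}}{\eps}+\frac{n^{1/3}B^{2/3}}{\eps^{4/3}}+\frac B\eps\right).
\end{equation}
The upper bound holds for all $\eps\in(0,1]$.
\end{theorem}

For constant $\delta$ and pure DP, this is \eqref{eq:old} without the logarithms. For small $\delta$, every term that involves $n$ grows more slowly than it would under repetition.

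Our main result treats each advice separately. Mix the advice with the uniform distribution $U_n$, and relabel the domain so that the result is sorted:
\begin{equation}\label{eq:r}
r:=\Big(1-\frac\alpha2\Big)\hp+\frac\alpha2\,U_n,\qquad r_1\ge r_2\ge\dots\ge r_n.
\end{equation}
For $\tau>0$, let $k$ be the least index in $[n]$ with $\sum_{i>k}r_i\le\tau$, and let $A_\gamma=A_\gamma(\tau):=\sum_{i=2}^k r_i^\gamma$. Thus we drop the heaviest element and a tail of mass at most $\tau$, and $A_0=k-1$ counts the remaining elements. Define
\begin{equation}\label{eq:Phi}
\Phi_{\hp,\alpha}(\tau):=\frac{A_0^{2/3}(\alpha L)^{1/3}}{\tau^{4/3}}+\frac{A_{2/3}^{3/2}\sqrt L+A_1L}{\tau^2}+\frac{\sqrt{A_0B}}{\tau}+\frac{(A_{1/2}B)^{2/3}}{\tau^{4/3}}+\frac B\tau .
\end{equation}

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:tight}(b)]\label{thm:inf-main}
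For every $\hp$, every $\alpha\in[0,1]$, and every $\eps\le1/6$, private augmented closeness testing with advice $\hp$ can be done with $O(\Phi_{\hp,\alpha}(\eps/200))$ samples, and requires $\Omega(\Phi_{\hp,\alpha}(20\eps))$ samples. If $\alpha>160\eps$, the two bounds agree up to an absolute constant for every $\hp$.
\end{theorem}

The gain over \eqref{eq:old} can be unbounded. For example, let $\hp_i\propto i^{-2}$ and $\alpha\le\tau=\eps/200$. Then $A_0=O(1/\eps)$, $A_{1/2}=O(\log(2/\eps))$, and $A_{2/3}=O(1)$, so our sample size does not depend on $n$.

The case $\alpha=0$ has consequences for identity testing, with or without advice.

\begin{theorem}[Informal version of Theorem~\ref{thm:identity}]
For every known $q$, private identity testing to $q$ can be done with $O(\Phi_{q,0}(\eps/200))$ samples, and requires $\Omega(\Phi_{q,0}(20\eps))$. The same holds with advice if $\eta:=\tv(\hp,q)\le\alpha$. If $\eta>\alpha$, one may instead use $O(L/(\eta-\alpha)^2+B/(\eta-\alpha))$ samples.
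\end{theorem}

Two questions remain open. When $\alpha\le160\eps$, the constant factors inside $\Phi$ can matter for some $\hp$, just as in~\cite{VV17}; we do not obtain an exact-distance formula like that of~\cite{Zha26}. For identity testing with $\eta>\alpha$, our lower bound covers only advice of the kind used in the lower bound of~\cite{ABCR25}.

\subsection{Overview of our technical contributions}

\mypar{Upper bounds.} The testers of~\cite{AIRS24,ABCR25} flatten $p$ with the help of samples, check that the flattening worked, and then test. The logarithms in \eqref{eq:old} arise from making that check private. We keep the plan of checking before testing, but do not flatten. Instead, we weight the terms of the statistic of~\cite{DGKPP21}, using weights computed from public information. The sensitivity is then of the order of the largest weight $W$, on every dataset.

With $m$ samples, an advice error of $\alpha$ raises the variance of this statistic by only $O(\alpha mW^2)$, wherever the misplaced mass lies. So privacy and inaccurate advice both penalize the same quantity, $W$, and one choice of weights handles both. For arbitrary $p$, the variance may be too large or the signal too small. We bound both effects by the mean of a second statistic of sensitivity $O(W)$, and output $\bot$ when that statistic is large.

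\mypar{Lower bounds.} We perturb $r$ with random signs, as in~\cite{Pan08,VV17}, by amounts proportional to $r_i^\gamma$. The exponents $\gamma=2/3$ and $\gamma=1$ give the statistical terms. The exponents $\gamma=0$ and $\gamma=1/2$ give the privacy terms, through the coupling method of~\cite{ASZ18} (see also the transport arguments of~\cite{Kim26}). For the term involving $\alpha$, we mask the perturbation with randomly placed heavy elements, following~\cite{DK16,DGKPP21,AIRS24}.

\section{Preliminaries and Problem Setup}

Throughout, $n\ge2$, $\eps\in(0,1]$, $\alpha\in[0,1]$, $\delta\in(0,1/4]$, $\xi\in(0,\infty]$, and $\beta\in[0,1)$. Note that $B\ge L\ge1$. We write $x\lesssim y$ for $x=O(y)$, and all implied constants are absolute. For a vector $x$ and a set $S$, let $x(S)=\sum_{i\in S}x_i$. Let $\tv(p,q)=\frac12\|p-q\|_1$, let $\pi_\lambda$ be the probability mass function of $\Poi(\lambda)$, and let
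\[
v(x):=\min(x,x^2).
\]
We keep the notation of \eqref{eq:LB}, \eqref{eq:r}, and \eqref{eq:Phi}, and abbreviate $\Phi=\Phi_{\hp,\alpha}$. Let $I=\{2,\dots,n\}$. The \emph{head} is $H=\{2,\dots,k\}$ and the \emph{tail} is $I\setminus H$. By the minimality of $k$, we have $r_i>0$ on $H$.

\begin{definition}[Differential privacy]
An algorithm $\mathcal A$ is $(\xi,\beta)$-DP if $\Pr[\mathcal A(x)\in O]\le e^\xi\Pr[\mathcal A(x')\in O]+\beta$ for all sets $O$ of outputs and all datasets $x,x'$ that differ in one sample. For $\xi=\infty$ there is no constraint.
\end{definition}

\begin{definition}[Private augmented tester~\cite{AIRS24,ABCR25}]
A \emph{private augmented closeness tester} with $s$ samples knows $\hp$ and all parameters, and receives $s$ independent samples from each of $p$ and $q$. It outputs $\accept$, $\reject$, or $\bot$, and is $(\xi,\beta)$-DP with respect to all $2s$ samples. For all $p$ and $q$:
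\begin{itemize}\setlength{\itemsep}{0pt}
\item if $p=q$, it outputs $\reject$ with probability at most $\delta$;
\item if $\tv(p,q)>\eps$, it outputs $\accept$ with probability at most $\delta$;
\item if $\tv(p,\hp)\le\alpha$, it outputs $\bot$ with probability at most $\delta$.
\end{itemize}
In \emph{identity} testing, $q$ is known and only $p$ is sampled. A tester without advice never outputs $\bot$.
\end{definition}

We use Laplace noise~\cite{DMNS06} or its truncated version~\cite{GDGK20}. The \emph{sensitivity} of a statistic is its largest change when one sample is replaced.

\begin{lemma}\label{lem:noise}
There is a random variable $\zeta$ with $\Pr[|\zeta|>8B]\le\delta^4$ such that $F+\Delta\zeta$ is $(\xi/2,\beta/2)$-DP for every statistic $F$ of sensitivity at most $\Delta$.
\end{lemma}
\begin{proof}
If $\xi=\infty$, take $\zeta=0$. If the minimum in \eqref{eq:LB} equals $L$, take Laplace noise of scale $2/\xi$, for which $\Pr[|\zeta|>8L/\xi]=\delta^4$. Otherwise let $y=\frac2\xi\ln(1+\xi/\beta)$, and give $\zeta$ a density proportional to $e^{-\xi|x|/2}$ on $[-y-1,y+1]$. Then $|\zeta|\le2B$. A shift by at most $1$ changes the density by a factor of at most $e^{\xi/2}$, except on an end interval of length at most $1$. That interval has mass at most $e^{-\xi y/2}/\int_{-y}^ye^{-\xi|x|/2}dx=\beta/4$.
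\end{proof}

\mypar{Organization of the paper:} Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds for closeness testing. Section~\ref{sec:identity} derives the results on identity testing from them.

\section{Upper Bound for Private Augmented Closeness Testing}\label{sec:upper}

We first analyze the contribution of one domain element, then choose the weights, and finally assemble the tester.

\subsection{The Statistic for a Single Element}

The statistic of~\cite{DGKPP21} applies the following function to the counts of an element in two samples from $p$ and two samples from $q$:
\[
z(x,x',y,y'):=|x-y|+|x'-y'|-|x-x'|-|y-y'|.
\]
It is $2$-Lipschitz in the $\ell_1$ norm, and vanishes on nonnegative integer vectors with sum at most $1$. Inequality \eqref{eq:gap} below is due to~\cite{DGKPP21}, up to the constant. We give a short proof using the classical formula for the energy distance on the line (see~\cite{SR13}).

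\begin{lemma}\label{lem:mean}
Let $X,X'\sim\Poi(\lambda)$ and $Y,Y'\sim\Poi(\lambda')$ be independent. Let $t=|\lambda-\lambda'|$ and $\mu=\E\,z(X,X',Y,Y')$. Then $\mu\ge0$, with equality if $t=0$. Moreover:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $4w\mu\ge t-(1+\sqrt\lambda)/w$ for every $w\ge1$;
\item[(b)] $v(2\lambda+2\lambda')\le36\,v(\lambda)+432\,\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_x$ be the distribution function of $\Poi(x)$, and let $a\le b$ be the numbers $\lambda,\lambda'$ in increasing order. Independent integer variables with distribution functions $F,G$ have expected distance $\sum_j[F(j)+G(j)-2F(j)G(j)]$. Hence
\[
\mu=2\sum_j\big(F_a(j)-F_b(j)\big)^2,\qquad\text{where}\qquad F_a(j)-F_b(j)=\int_a^b\pi_x(j)\,dx .
\]
By Chebyshev's inequality, each $\pi_x$ with $x\in[a,b]$ gives mass at least $3/4$ to $[a-2\sqrt b,\,b+2\sqrt b]$. Let $y=1+\sqrt\lambda$. Since $\sqrt b\le\sqrt\lambda+(1+t)/2$, this interval contains at most $t+4\sqrt b+1\le4(y+t)$ integers. The Cauchy--Schwarz inequality now gives
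\begin{equation}\label{eq:gap}
\mu\ge\frac{2(3t/4)^2}{4(y+t)}\ge\frac{t^2}{4(y+t)}.
\end{equation}
Part (a) is trivial if $wt<y$. Otherwise it follows from \eqref{eq:gap} and $(wt-y)(y+t)\le(wt-y)(wt+y)\le w^2t^2$.

For (b), note that $2\lambda+2\lambda'\le6\max(\lambda,t)$ and $v(6x)\le36v(x)$. This suffices if $t\le\lambda$. If $t>\lambda$, then $y+t\le3\max(1,t)$, and \eqref{eq:gap} gives $v(t)\le12\mu$.
\end{proof}

The first claim of the next lemma is standard Poisson concentration. The second improves it for rare elements.

\begin{lemma}\label{lem:mgf}
Let $N$ be a vector of independent Poisson variables whose means sum to $\Lambda$. Let $h$ be $1$-Lipschitz in the $\ell_1$ norm, and let $|\theta|\le1$. Then $\ln\E e^{\theta(h(N)-\E h(N))}\le30\theta^2\Lambda$. If $h(x)=0$ whenever $\|x\|_1\le1$, the bound improves to $30\theta^2v(\Lambda)$.
\end{lemma}
\begin{proof}
Suppose first that $\Lambda\le1$. Let $G=h(N)-h(0)$ and $M=\|N\|_1\sim\Poi(\Lambda)$. Then
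\[
\ln\E e^{\theta(G-\E G)}\le\E[e^{\theta G}-1-\theta G]\le\tfrac12\theta^2\,\E[G^2e^{|G|}].
\]
In general $|G|\le M$, and $\E[M^2e^M]=(e\Lambda+e^2\Lambda^2)e^{(e-1)\Lambda}\le60\Lambda$. Under the extra assumption $|G|\le(M-1)_+$, and $\E[M(M-1)e^M]=e^2\Lambda^2e^{(e-1)\Lambda}\le60\Lambda^2$.

If $\Lambda>1$, the two claims coincide. Write $N$ as a sum of $\lceil\Lambda\rceil$ i.i.d.\ Poisson vectors and reveal them one at a time. At each step, the conditional expectation of $h(N)$ is a $1$-Lipschitz function of the newly revealed vector. Apply the first case to each martingale difference and add the bounds.
\end{proof}

\subsection{Choice of Weights}

Let $\kappa>0$ be a small absolute constant, fixed in Lemma~\ref{lem:conc}, and let $C$ be sufficiently large in terms of $\kappa$. For the rest of this section, set
\[
\tau=\eps/200,\qquad m=\lceil C\,\Phi(\tau)\rceil,\qquad D=\tau m .
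\]
For $i\in I$, let
\[
u_i=\tau\left(\frac1{A_0}+\frac{r_i^{1/2}}{A_{1/2}}+\frac{r_i^{2/3}}{A_{2/3}}\right),
\]
with $u_i=\infty$ if $H$ is empty. Informally, $u_i$ is the discrepancy $|p_i-q_i|$ that we can afford to overlook. Let $J=\{i\in I:u_i<r_i\}$. We test the elements of $J$ individually and pool those of $I\setminus J$. Put $f_i=1$ for $i\in I\setminus J$, and for $i\in J$ put
\[
f_i=\frac{u_i}{r_i},\qquad w_i=1+\frac{1+\sqrt{mr_i}}{mu_i},\qquad c_i=\frac{L\,w_i^2}{\kappa D}.
\]
Let $W=\max(1,\max_{i\in J}w_i)$, where a maximum over the empty set is $0$.

\begin{lemma}\label{lem:weights}
The following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\sum_{i\in I}f_ir_i\le4\tau$, and $\alpha f_i\le16\tau$ for all $i\in I$.
\item[(b)] $WB\le\kappa D$. In particular, $c_i\le W$ for all $i\in J$.
\item[(c)] $\sum_{i\in J}c_i\,v(mr_i)+\alpha m\max_{i\in J}c_i\le D$.
\end{enumerate}
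\end{lemma}
\begin{proof}
(a) We have $f_ir_i=\min(r_i,u_i)$. These numbers sum to at most $3\tau$ over the head and at most $\tau$ over the tail. As $i$ increases, $f_i$ is nondecreasing and $f_ir_i$ is nonincreasing. Since $r_n\ge\alpha/(2n)$, we get $4\tau\ge(n-1)f_nr_n\ge\alpha f_n/4\ge\alpha f_i/4$.

(b) For $i\in J$ we have $1/u_i\le A_0/\tau$ and $\sqrt{r_i}/u_i\le A_{1/2}/\tau$. Therefore
\[
\frac{WB}D\le\frac B{\tau m}+\frac{A_0B}{\tau^2m^2}+\frac{A_{1/2}B}{\tau^2m^{3/2}}\le\frac3C\le\kappa,
\]
by the last three terms of \eqref{eq:Phi}. As $L\le B$, it follows that $c_i\le W\cdot WB/(\kappa D)\le W$.

(c) We may assume that $J$ is nonempty. Write $T=A_{2/3}$, so that $r_i^2/u_i^3\le T^3/\tau^3$. Together with (a), this gives
\[
\sum_{i\in J}\frac{r_i^2}{u_i^2}\le\frac{T^3}{\tau^3}\sum_{i\in J}u_i\le\frac{4T^3}{\tau^2},
\qquad
\frac{\alpha r_i}{u_i^2}=\alpha f_i\cdot\frac{r_i^2}{u_i^3}\le\frac{16T^3}{\tau^2}\quad(i\in J).
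\]
Also, $\alpha/4\le r(I)\le A_1+\tau$ and $(1+\sqrt x)^2v(x)\le4x^2$. Hence
\begin{align*}
\sum_{i\in J}w_i^2v(mr_i)&\le2m\,r(I)+8\sum_{i\in J}\frac{r_i^2}{u_i^2}\lesssim m(A_1+\tau)+\frac{T^3}{\tau^2},\\
\alpha mw_i^2&\le3\Big(\alpha m+\frac{\alpha}{mu_i^2}+\frac{\alpha r_i}{u_i^2}\Big)\lesssim m(A_1+\tau)+\frac{\alpha A_0^2}{m\tau^2}+\frac{T^3}{\tau^2}.
\end{align*}
The left side of (c), divided by $D$, is therefore at most a constant times
\[
\frac1\kappa\left(\frac{(A_1+\tau)L}{\tau^2m}+\frac{\alpha A_0^2L}{\tau^4m^3}+\frac{T^3L}{\tau^4m^2}\right)\lesssim\frac1{\kappa C}.
\]
This proves (c) for large $C$.
\end{proof}

\subsection{The Algorithm}

\begin{framed}
\noindent\textbf{Algorithm 1:} \textsc{Weighted-Private-Closeness-Tester}

\smallskip\noindent\textbf{Input:} $\hp$, the parameters, and two blocks of $2m$ samples from each of $p$ and $q$.
\begin{enumerate}\setlength{\itemsep}{1pt}
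\item Draw $M_1,\dots,M_4\sim\Poi(m)$ independently. If some $M_j>2m$, return $\bot$.
\item Keep the first $M_j$ samples of block $j$. Let $X,X'$ be the two resulting histograms from $p$, and $Y,Y'$ those from $q$.
\item Compute $\Gamma=G_1+G_2$ and $Z=G_3+G_4$, where
\begin{align*}
G_1&=\sum_{i\in I}f_iX_i, & G_2&=\sum_{i\in J}c_i(X_i-1)_+,\\
G_3&=\sum_{i\in I\setminus J}Y_i, & G_4&=4\sum_{i\in J}w_i\,z(X_i,X_i',Y_i,Y_i').
\end{align*}
\item Let $\tilde\Gamma=\Gamma+16W\zeta_1$ and $\tilde Z=Z+16W\zeta_2$, with independent $\zeta_1,\zeta_2$ from Lemma~\ref{lem:noise}.
\item If $\tilde\Gamma>40D$, return $\bot$. Otherwise return $\reject$ if $\tilde Z>100D$, and $\accept$ if not.
\end{enumerate}
\end{framed}

To analyze accuracy, we imagine that the blocks are infinite, so that the statistics are defined even if Step~1 stops. All counts are then independent, with $X_i,X_i'\sim\Poi(\lambda_i)$ and $Y_i,Y_i'\sim\Poi(\lambda_i')$, where $\lambda_i=mp_i$ and $\lambda_i'=mq_i$. We have $\E(X_i-1)_+=\psi(\lambda_i)$, where $\psi(x)=x-1+e^{-x}$. The function $\psi$ is nondecreasing and $1$-Lipschitz, and $v/3\le\psi\le v$.

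The next lemma makes no assumption about the quality of the advice.

\begin{lemma}\label{lem:conc}
Let $\kappa$ be a sufficiently small absolute constant. For all $p$ and $q$, with probability at least $1-\delta$, Step~1 does not stop and
\begin{equation}\label{eq:good}
|\tilde\Gamma-\E\Gamma|\le3D+\tfrac1{10}\E\Gamma,\qquad|\tilde Z-\E Z|\le3D+\tfrac1{10}(\E\Gamma+\E Z).
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta=4L/D$. Lemma~\ref{lem:weights}(b) gives $\theta\le\theta W\le4\kappa$. Each $G_j$ is a sum over $i$ of independent $1$-Lipschitz functions of the counts, with coefficients in $[0,8W]$. For $\kappa\le1/32$, Lemma~\ref{lem:mgf} therefore gives $\ln\E e^{\pm\theta(G_j-\E G_j)}\le30\theta^2V_j$, where
\begin{gather*}
V_1=\sum_{i\in I}f_i^2\lambda_i\le\E G_1,\qquad V_2=\sum_{i\in J}c_i^2v(\lambda_i)\le3W\,\E G_2,\qquad V_3=\E G_3,\\
V_4=64\sum_{i\in J}w_i^2\,v(2\lambda_i+2\lambda_i')\lesssim\frac{\kappa D}L\,\E G_2+W\,\E G_4 .
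\end{gather*}
The last bound uses Lemma~\ref{lem:mean}(b) and the definition of $c_i$. All four means are nonnegative, and $\theta V_j\lesssim\kappa(\E G_j+\E G_2)$ for each $j$. By Markov's inequality applied to the exponentials,
\[
\Pr\big[|G_j-\E G_j|>D+30\theta V_j\big]\le2e^{-\theta D}=2\delta^4 .
\]
Except with probability $2\delta^4$, both noise terms have magnitude at most $128WB\le128\kappa D$. For small $\kappa$, these bounds imply \eqref{eq:good}. Step~1 stops with probability at most $4e^{-m/3}\le4\delta^4$. The total failure probability is at most $14\delta^4\le\delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\hp$, Algorithm~1 is a private augmented closeness tester with $O(\Phi_{\hp,\alpha}(\eps/200))$ samples.
\end{theorem}
\begin{proof}
\textbf{Privacy:} The weights are public, and $M_1,\dots,M_4$ are independent of the data. Fix them. Replacing a sample changes at most two counts, each by one. Since $f_i,c_i\le W$, the statistic $\Gamma$ changes by at most $4W$, and $Z$ changes by at most $16W$. By Lemma~\ref{lem:noise} and basic composition, the pair $(\tilde\Gamma,\tilde Z)$ is $(\xi,\beta)$-DP, and hence so is the output.

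\mypar{Correctness:} We show that the output is valid on the event of Lemma~\ref{lem:conc}.

Suppose that $\tv(p,\hp)\le\alpha$. Then $\sum_i(p_i-r_i)_+=\tv(p,r)\le3\alpha/2$. By Lemma~\ref{lem:weights}(a),
\[
\E G_1\le m\big(4\tau+\tfrac32\cdot16\tau\big)=28D.
\]
Since $\psi(\lambda_i)\le v(mr_i)+m(p_i-r_i)_+$, Lemma~\ref{lem:weights}(c) gives $\E G_2\le\frac32D$. Thus $\E\Gamma\le30D$ and $\tilde\Gamma\le36D$, so the output is not $\bot$.

Now let $p$ be arbitrary, and suppose that the output is not $\bot$. Then \eqref{eq:good} gives $\frac9{10}\E\Gamma\le43D$, so $\E\Gamma\le50D$.

If $p=q$, then $\E G_4=0$ and $\E Z=\E G_3\le\E G_1\le50D$. Hence $\tilde Z\le63D$, and the algorithm accepts.

If $\tv(p,q)>\eps$, let $t_i=|\lambda_i-\lambda_i'|$. Since $|p_1-q_1|\le\tv(p,q)$, we have $\sum_{i\in I}t_i\ge m\tv(p,q)>200D$. An element $i\in I\setminus J$ contributes $\lambda_i'\ge t_i-f_i\lambda_i$ to $\E Z$. For $i\in J$,
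\[
\frac{1+\sqrt{\lambda_i}}{w_i}\le mu_i\,\frac{1+\sqrt{mp_i}}{1+\sqrt{mr_i}}\le mu_i\Big(1+\frac{p_i}{r_i}\Big)=mf_ir_i+f_i\lambda_i ,
\]
so by Lemma~\ref{lem:mean}(a) this element contributes at least $t_i-mf_ir_i-f_i\lambda_i$. Summing over $I$,
\[
\E Z\ge200D-4D-\E G_1\ge146D .
\]
Hence $\tilde Z\ge\frac9{10}\cdot146D-8D>100D$, and the algorithm rejects.

\mypar{Sample complexity:} The algorithm takes $4m=O(\Phi(\eps/200))$ samples from each distribution.
\end{proof}

\section{Lower Bound for Private Augmented Closeness Testing}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\eps\le1/6$. For every $\hp$ and $\alpha$, any private augmented closeness tester with advice $\hp$ uses $\Omega(\Phi_{\hp,\alpha}(20\eps))$ samples.
\end{theorem}

The proof appears in Section~\ref{sec:lowerproof}. It rests on a general tool, which measures how different two laws on count vectors must be if a private algorithm separates them. For such laws, let
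\[
\Ren(P\|Q)=\ln\sum_x\frac{P(x)^2}{Q(x)},\qquad\EMD(P,Q)=\min\E\|x-y\|_1,
\]
where the minimum is over couplings of $x\sim P$ and $y\sim Q$. On product laws, the R\'enyi divergence $\Ren$ is additive and the earth mover's distance $\EMD$ is subadditive. Also, $\Ren(P\|Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$.

Fix a $(\xi,\beta)$-DP algorithm with $s$ samples from each of two distributions, and mark one of its outputs. Call a pair of distributions \emph{positive} if the marked output has probability at least $3/8$, and \emph{negative} if it has probability at most $\delta$. We apply these words to pairs of nonnegative vectors by normalizing each vector. A \emph{prior} is a random pair $(\tilde p,\tilde q)$ of nonnegative vectors, each of total mass at least $1/2$. Its \emph{count law} at scale $m$ is obtained by drawing the pair, and then drawing independent counts $\Poi(m\tilde p_i)$ and $\Poi(m\tilde q_i)$ for $i\in[n]$.

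\begin{lemma}\label{lem:tool}
Let $m=K(s+L)$ for a sufficiently large absolute constant $K$. Let $P$ be the count law of a prior that is positive with probability at least $9/10$. Let $Q$ be the count law of a prior that is negative with probability at least $1-\delta/100$. Then
\[
\Ren(P\|Q)\ge L\qquad\text{and}\qquad\EMD(P,Q)\ge(B-L)/32 .
\]
\end{lemma}
\begin{proof}
Run the algorithm on $\ell$ disjoint batches, and say ``yes'' if at least a third of the runs give the marked output. This is still $(\xi,\beta)$-DP. For $\delta\le1/4$, the relative entropy of a Bernoulli$(1/3)$ variable with respect to a Bernoulli$(\delta)$ variable is $\Omega(L)$. So, by the Chernoff bound, an absolute constant $\ell$ makes the probability of ``yes'' at least $0.99$ on positive pairs and at most $\delta/100$ on negative pairs.

Given two histograms, turn each into a list of $\ell s$ samples as follows. Pad it with copies of the element $1$ until it has at least $\ell s$ items, order the items at random, and keep the first $\ell s$. Let $\varphi(x)$ be the resulting probability of ``yes'' on the count vector $x$. For any pair drawn from a prior, padding occurs with probability at most $2e^{-m/16}\le\delta/100$. Without padding, the lists are i.i.d.\ samples from the normalized pair. Hence
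\[
\E_P\varphi\ge3/4,\qquad\E_Q\varphi\le3\delta/100\le\delta/32 .
\]
The Cauchy--Schwarz inequality gives $(\E_P\varphi)^2\le e^{\Ren(P\|Q)}\E_Q\varphi$, which proves the first claim.

For the second, assume $\xi<\infty$. If one item is added to a histogram, the two lists can be coupled to differ in at most one place. Indeed, either the new item takes the place of a padding item, or, when it is selected, we exchange it for a uniformly random unselected item. So $\varphi(x)\le e^\xi\varphi(y)+\beta$ whenever $\|x-y\|_1=1$. Let $b=\beta/\xi$. Since $\beta\le(e^\xi-1)b$, iterating gives
\[
\varphi(x)+b\le e^{\xi\|x-y\|_1}(\varphi(y)+b)\qquad\text{for all }x,y .
\]
Under an optimal coupling, the events $\varphi(x)<1/2$, $\varphi(y)>\delta/4$, and $\|x-y\|_1>4\EMD(P,Q)$ have probabilities at most $1/2$, $1/8$, and $1/4$, by Markov's inequality. Some pair $(x,y)$ avoids all three. With $\omega=\min(1/\delta,1/b)$, we obtain
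\[
e^{4\xi\EMD(P,Q)}\ge\frac{1/2+b}{\delta/4+b}\ge1+\frac\omega8\ge(1+\omega)^{1/8}.
\]
Finally, $\ln(1+\omega)\ge\xi(B-L)$.
\end{proof}

\subsection{Construction of Hard Distributions}

In the rest of this section $\tau=20\eps$. Suppose that the head $H$ is nonempty. For $\gamma\in\{0,\frac12,\frac23,1\}$, define a vector $d$ by
\begin{equation}\label{eq:d}
d_i=\min\big(r_i,\ \tau r_i^\gamma/A_\gamma\big)\quad\text{for even }i,\qquad d_i=0\quad\text{for odd }i .
\end{equation}
For $\sigma\in\{-1,1\}^n$, let $\sigma d$ be the vector with entries $\sigma_id_i$. The odd elements carry at least half the mass of $r$. Leaving them unchanged prevents normalization from undoing the perturbation.

\begin{lemma}\label{lem:far}
We have $\tau/2\le\|d\|_1\le2\tau$. Moreover, let $h\ge0$ be supported on the even elements, with $\|h\|_1\le1/2$. Then for every $\sigma$, the normalizations of $\tilde p=r+h$ and $\tilde q=r+h+\sigma d$ are at total variation distance greater than $\eps$.
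\end{lemma}
\begin{proof}
Let $d_i'=\min(r_i,\tau r_i^\gamma/A_\gamma)$ for all $i\in I$. The head and the tail each contribute at most $\tau$ to $d'(I)$. If $d_i'=\tau r_i^\gamma/A_\gamma$ throughout $H$, then $d'(I)\ge\tau$. Otherwise some $j\in H$ has $r_j^{1-\gamma}<\tau/A_\gamma$. Then $d_i'=r_i$ for all $i\ge j$, and $d'(I)\ge\sum_{i\ge j}r_i>\tau$ by the minimality of $k$. Since $d_2'\ge d_3'\ge\cdots$, the even elements carry at least half of $d'(I)$. This proves the first claim.

Let $p,q$ be the normalizations, and let $y=\|\tilde q\|_1/\|\tilde p\|_1-1$. The vector $\tilde p$ has mass at least $1/2$ on the odd elements and at most $1$ on the even ones. So
\[
\|\tilde q\|_1\,\|q-p\|_1=\sum_i|\sigma_id_i-y\tilde p_i|\ge\frac{|y|}2+\frac12\sum_{i\text{ even}}(d_i-|y|\tilde p_i)\ge\frac{\|d\|_1}2\ge\frac\tau4 .
\]
As $\|\tilde q\|_1\le2$, we get $\tv(p,q)\ge\tau/16>\eps$.
\end{proof}

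A random sign turns a Poisson count into a mixture. The next lemma bounds the effect on one element. Part (c) shows that the effect is masked if the element is occasionally made heavier in both distributions.

\begin{lemma}\label{lem:cost}
For $0<t\le\rho$, let $\pi_{\rho,t}=\frac12(\pi_{\rho-t}+\pi_{\rho+t})$. Then:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\Ren(\pi_\rho\|\pi_{\rho,t})\lesssim\min(t^2/\rho,\ t^4/\rho^2)$.
\item[(b)] $\Ren(\pi_\rho\|\pi_{\rho,t})+\EMD(\pi_\rho,\pi_{\rho,t})\lesssim\min(t^2,\ t^2/\sqrt\rho)$.
\item[(c)] For $a\in(0,1]$, we have $\Ren(P_a\|Q_a)\lesssim t^4/a$, where
\[
P_a=(1-a)\,\pi_\rho\otimes\pi_\rho+a\,\pi_{\rho+1}\otimes\pi_{\rho+1},\qquad
Q_a=(1-a)\,\pi_\rho\otimes\pi_{\rho,t}+a\,\pi_{\rho+1}\otimes\pi_{\rho+1,t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\|g\|_\nu^2=\sum_jg(j)^2/\pi_\nu(j)$. Direct summation gives
\begin{equation}\label{eq:inner}
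\sum_j\frac{\pi_x(j)\pi_y(j)}{\pi_\nu(j)}=\exp\frac{(x-\nu)(y-\nu)}\nu .
\end{equation}
Expanding the exponential, for $\lambda\ge t$ and $x=\lambda-\nu$ we obtain
\[
\|\pi_\lambda-\pi_{\lambda,t}\|_\nu^2=\sum_{j\ge2}\frac1{j!\,\nu^j}\Big(x^j-\frac{(x+t)^j+(x-t)^j}2\Big)^2 .
\]
By Taylor's theorem, the expression in parentheses has magnitude at most $\frac12t^2j^2(|x|+t)^{j-2}$. Since $\sum_jj^49^j/j!$ converges,
\begin{equation}\label{eq:second}
\|\pi_\lambda-\pi_{\lambda,t}\|_\nu^2\lesssim t^4/\nu^2\qquad\text{whenever }|\lambda-\nu|+t\le3\sqrt\nu .
\end{equation}

(a) Let $\nu=\rho+t$, so that $\pi_{\rho,t}\ge\pi_\nu/2$. If $t^2\le\rho$, then \eqref{eq:second} bounds the divergence by $2\|\pi_\rho-\pi_{\rho,t}\|_\nu^2\lesssim t^4/\rho^2$. If $t^2>\rho$, then \eqref{eq:inner} bounds it by $\ln2+t^2/\nu\le2t^2/\rho$.

(b) The bound on $\Ren$ follows from (a): use $t^4/\rho^2\le t^2$ if $\rho\le1$, and $t^2/\rho\le t^2/\sqrt\rho$ if $\rho\ge1$. On the integers, $\EMD$ is the $\ell_1$ distance between distribution functions. The distribution function $F_x$ of $\Poi(x)$ satisfies $\partial_x^2F_x(j)=\pi_x(j)(1-j/x)$, so $\sum_j|\partial_x^2F_x(j)|\le\min(2,x^{-1/2})$. Taylor's formula gives
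\[
\EMD(\pi_\rho,\pi_{\rho,t})\le\frac12\int_{-t}^t(t-|y|)\min\big(2,(\rho+y)^{-1/2}\big)\,dy .
\]
This is at most $t^2$, and also at most $t(\sqrt{\rho+t}-\sqrt{\rho-t})\le2t^2/\sqrt\rho$.

(c) Below, maxima are over $\lambda\in\{\rho,\rho+1\}$. If $t>1$, joint convexity of $\sum P^2/Q$ and part (b) give $\Ren(P_a\|Q_a)\le\max_\lambda\Ren(\pi_\lambda\|\pi_{\lambda,t})\lesssim t^2\le t^4/a$. If $t\le1$, let $\nu=\rho+1+t$. Then $Q_a\ge\frac a2\pi_{\rho+1}\otimes\pi_\nu$, and $P_a-Q_a$ is a convex combination of the two signed measures $\pi_\lambda\otimes(\pi_\lambda-\pi_{\lambda,t})$. Thus
\[
\Ren(P_a\|Q_a)\le\frac2a\max_\lambda\|\pi_\lambda\|_{\rho+1}^2\,\|\pi_\lambda-\pi_{\lambda,t}\|_\nu^2\lesssim\frac{t^4}a .
\]
Here $\|\pi_\lambda\|_{\rho+1}^2\le e$ by \eqref{eq:inner}, and \eqref{eq:second} applies because $|\lambda-\nu|+t\le3$ and $\nu\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

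\begin{proof}
Take a tester with $s$ samples, and mark the output $\accept$. Every pair $(p,p)$ with $\tv(p,\hp)\le\alpha$ is accepted with probability at least $1-2\delta\ge1/2$, so it is positive. This includes $(r,r)$. Every pair at distance greater than $\eps$ is negative. Let $m=K(s+L)$ as in Lemma~\ref{lem:tool}.

\mypar{The term $B/\tau$:} Let $q^\circ=(1-3\eps)r+3\eps e_n$, where $e_n$ is the point mass at $n$. Since $r_n\le1/2$, we have $\tv(r,q^\circ)\ge3\eps/2$, so $(r,q^\circ)$ is negative. As $q^\circ\ge(1-3\eps)r$ pointwise,
\[
\delta\ge\tfrac38(1-3\eps)^s\ge\tfrac38e^{-6\eps s}.
\]
Because $\delta\le1/4$, this gives $s\gtrsim L/\tau$ and $s\gtrsim L$. In particular $m\lesssim s$, so it is enough to prove $m\gtrsim\Phi(\tau)$.

The count laws of $(r,r)$ and $(r,q^\circ)$ have earth mover's distance at most $m\|r-q^\circ\|_1\le6\eps m$. Lemma~\ref{lem:tool} gives $m\gtrsim(B-L)/\tau$, and hence $m\gtrsim B/\tau$. If $H$ is empty, this is the only nonzero term of $\Phi(\tau)$. Assume from now on that $H$ is nonempty.

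\mypar{The other terms without $\alpha$:} Let $P$ and $Q$ be the count laws of $(r,r)$ and $(r,r+\sigma d)$, with $\sigma$ uniform. Both are product laws. By Lemmas~\ref{lem:tool} and~\ref{lem:far}, we have $\Ren(P\|Q)\ge L$ and $\Ren(P\|Q)+\EMD(P,Q)\ge B/32$. Apply Lemma~\ref{lem:cost}(a) and (b) with $\rho=mr_i$ and $t=md_i$, and sum over the elements with $d_i>0$. Using $d_i\le\tau r_i^\gamma/A_\gamma$ and $\|d\|_1\le2\tau$, the four choices of $\gamma$ give
\begin{align*}
\gamma=\tfrac23:&\quad L\lesssim m^2\sum_i\frac{d_i^4}{r_i^2}\le\frac{2m^2\tau^4}{A_{2/3}^3}, &
\gamma=1:&\quad L\lesssim m\sum_i\frac{d_i^2}{r_i}\le\frac{2m\tau^2}{A_1},\\
\gamma=\tfrac12:&\quad B\lesssim m^{3/2}\sum_i\frac{d_i^2}{\sqrt{r_i}}\le\frac{2m^{3/2}\tau^2}{A_{1/2}}, &
\gamma=0:&\quad B\lesssim m^2\sum_id_i^2\le\frac{2m^2\tau^2}{A_0}.
\end{align*}
Solving for $m$ gives the four corresponding terms of \eqref{eq:Phi}.

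\mypar{The term with $\alpha$:} It remains to show that $m^3\gtrsim A_0^2\alpha L/\tau^4$ when $\alpha>0$.

\emph{Case 1: $\alpha m\le A_0$.} Take $\gamma=0$ in \eqref{eq:d}, and let $a_i=\alpha md_i/(40\tau)$. Then $a_i\le1$ and $\sum_ia_i\le\alpha m/20$. Independently for each $i$, let $h_i=1/m$ with probability $a_i$, and $h_i=0$ otherwise. Consider the priors $(r+h,\,r+h)$ and $(r+h,\,r+h+\sigma d)$, with $\sigma$ uniform and independent of $h$.

By Markov's inequality, $\|h\|_1\le\alpha/2$ with probability at least $9/10$. In that event the normalization of $r+h$ is within $\alpha/2$ of $r$, and hence within $\alpha$ of $\hp$, so the first pair is positive. By Lemma~\ref{lem:far}, the second pair is negative unless $\|h\|_1>1/2$. For large $K$, this has probability at most $\exp((e-1)m/20-m/2)\le\delta/100$.

Under both priors, the pairs of counts are independent across elements. For $d_i>0$, their laws are $P_{a_i}$ and $Q_{a_i}$ from Lemma~\ref{lem:cost}(c), and for $d_i=0$ the two laws are equal. Lemma~\ref{lem:tool} now gives
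\[
L\lesssim\sum_{i:\,d_i>0}\frac{m^4d_i^4}{a_i}=\frac{40\tau m^3}\alpha\sum_id_i^3\le\frac{80\,m^3\tau^4}{\alpha A_0^2}.
\]

\emph{Case 2: $\alpha m>A_0$ and $\alpha\le8\tau$.} Since $m\gtrsim L/\tau$, we have $m^3\gtrsim(A_0/\alpha)^2L/\tau\gtrsim A_0^2\alpha L/\tau^4$.

\emph{Case 3: $\alpha m>A_0$ and $\alpha>8\tau$.} Every $r_i$ is at least $\alpha/(2n)>4\tau/n$, so the tail has fewer than $n/4$ elements and $A_0\ge n-1-n/4\ge n/4$. Therefore $A_{2/3}^3\ge A_0^3\alpha^2/(4n^2)\ge A_0\alpha^2/64$. The bound for $\gamma=2/3$ gives
\[
m^3\gtrsim\frac{A_0}\alpha\cdot\frac{A_{2/3}^3L}{\tau^4}\gtrsim\frac{A_0^2\alpha L}{\tau^4}.\qedhere
\]
\end{proof}

\subsection{When the Two Bounds Coincide}

\begin{corollary}\label{cor:tight}
\leavevmode
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] For every $\hp$, the number of samples used by Algorithm~1 is at most of the order \eqref{eq:worst}. If $\hp=U_n$ and $\eps\le1/80$, every tester needs that many.
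\item[(b)] If $\alpha>160\eps$, then for every $\hp$ the optimal number of samples is of the order of the right side of \eqref{eq:Phi}, evaluated with $\tau=\eps$ and with $\sum_{i=2}^nr_i^\gamma$ in place of $A_\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. For any truncation level, $A_\gamma\le\sum_{i\in I}r_i^\gamma\le n^{1-\gamma}$ by concavity. This gives both upper bounds.

Under the hypothesis of either lower bound, every $r_i$ is at least $80\eps/n$. So the tail at level $20\eps$ has at most $n/4$ elements, and $A_0(20\eps)\ge n/4$. In (a) we have $r=U_n$, and thus $A_\gamma(20\eps)\ge n^{1-\gamma}/4$. In (b), the head consists of the heaviest elements of $I$, and thus $A_\gamma(20\eps)\ge\frac14\sum_{i\in I}r_i^\gamma$.
\end{proof}

\section{Upper and Lower Bounds for Private Identity Testing}\label{sec:identity}

Part (b) below uses the Scheff\'e-set test and the three-outcome argument of~\cite{AIRS24,ABCR25}. What is new in it is the dependence on $q$, $\delta$, and $\beta$.

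\begin{theorem}\label{thm:identity}
Let $\eps\le1/6$, let $q$ and $\hp$ be known distributions, and let $\eta=\tv(\hp,q)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] Without advice, private identity testing to $q$ can be done with $O(\Phi_{q,0}(\eps/200))$ samples and requires $\Omega(\Phi_{q,0}(20\eps))$. The same bounds hold with advice if $\eta\le\alpha$.
\item[(b)] If $g:=\eta-\alpha>0$, private augmented identity testing can be done with
\[
O\left(\min\left\{\Phi_{q,0}(\eps/200),\ \frac L{g^2}+\frac Bg\right\}\right)
\]
samples. If also $g\le1/4$ and $|\hp_i-q_i|=2\eta q_i$ for all $i$, it requires $\Omega(\min\{\Phi_{q,0}(20\eps),\,L/g^2+B/g\})$ samples.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Upper bounds:} Run Algorithm~1 with advice $q$ and accuracy $0$. Simulate its first sample from $q$, use the data as its second sample, and replace $\bot$ by $\reject$. The advice is exact for the first distribution, so the answer is correct on the event of Lemma~\ref{lem:conc}.

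For $g>0$ there is a second option. Let $S=\{i:\hp_i<q_i\}$. Count how many of $s$ samples lie in $S$, and add the noise $\zeta$ of Lemma~\ref{lem:noise}. Return $\reject$ if the result is below $s(q(S)-g/2)$, and $\bot$ otherwise. If $\tv(p,\hp)\le\alpha$, then $p(S)\le q(S)-g$. So the output is valid whenever the noisy count differs from $s\,p(S)$ by less than $sg/2$. By Hoeffding's inequality and Lemma~\ref{lem:noise}, this has probability at least $1-\delta$ for some $s=O(L/g^2+B/g)$.

\mypar{Lower bounds:} View an identity tester as a two-sample algorithm that ignores its first sample. With advice $q$ and accuracy $0$, the proof of Theorem~\ref{thm:lower} uses only privacy and two facts: $(q,q)$ is positive, and $(q,p)$ is negative whenever $\tv(p,q)>\eps$. So any tester that accepts $q$ with probability at least $3/8$ needs $\Omega(\Phi_{q,0}(20\eps))$ samples. This covers both settings of (a), where $q$ is accepted with probability at least $1-2\delta$.

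In (b), the remaining possibility is that the tester outputs $\bot$ on $q$ with probability at least $3/8$. Mark $\bot$, so that $(q,q)$ is positive. Let $p^\diamond=q+\frac g\eta(\hp-q)$. Then $\tv(p^\diamond,\hp)=\alpha$, so $(q,p^\diamond)$ is negative. Also $p_i^\diamond=(1\pm2g)q_i\ge q_i/2$. This gives $\delta\ge\frac38\,2^{-s}$, so $s\gtrsim L$ and $m=K(s+L)\lesssim s$. By \eqref{eq:inner}, the count laws $P,Q$ of the two pairs satisfy
\[
\Ren(P\|Q)=m\sum_{i:\,q_i>0}\frac{(q_i-p_i^\diamond)^2}{p_i^\diamond}\le8mg^2 .
\]
Moreover, $\EMD(P,Q)\le m\|q-p^\diamond\|_1=2gm$. Lemma~\ref{lem:tool} gives $m\gtrsim L/g^2+(B-L)/g\gtrsim L/g^2+B/g$.
\end{proof}

\end{document}
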